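# The Price of Online Location Trace Privacy: Stretch 2k−1 Costs a Factor T^{1/k} in the Worst Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user who releases a location trace online must choose each report without seeing her future locations. We determine how much privacy this can cost. Leakage is the mutual information between the true and released traces, locations lie in a finite metric space, and the expected error is constrained at every timestamp. The online mechanism is allowed α times the error of the offline one. For every integer k ≥ 1 and every fixed α in [2k−1, 2k+1), the worst-case ratio of optimal online to optimal offline leakage for traces of length T is Θ(T^{1/k}). The upper bound holds for every finite metric space and every trace distribution, and the lower bound holds already for first-order Markov traces. For fixed α in (2k−1, 2k+1), spaces of doubling dimension at most Δ, and arbitrary traces of any length, the worst-case ratio is Δ^{1/k} up to a factor O((log Δ)^{1/k}). Consequently, keeping the leakage within a fixed factor greater than one of the offline optimum requires worst-case stretch Θ(log T) for length T, and Θ(log log N) for arbitrary traces on N locations. In the plane, stretch 1+ε suffices for a factor that depends only on ε. The results are information-theoretic, and our mechanisms are not claimed to be computationally efficient.**

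***Index Terms*—Location trace privacy, online mechanisms, nonanticipative rate-distortion function, strong data processing, information bottleneck, doubling dimension.**

## I. Introduction

A location-based service needs its reports while the user is still moving. A location privacy protection mechanism (LPPM) must therefore commit to each distorted location before the rest of the trace is known. An offline mechanism sees the whole trace first. It can choose early reports that will remain useful later, and so avoid disclosing new information.

Zhang, Li, Tandon and Li [1] formulated both settings, with the mutual information between the true and released traces as the privacy metric. They showed that the online leakage is at least the offline leakage. This leaves open how much larger it can be, and whether a moderate loss of utility can make up the difference. If it can, the offline optimum is a meaningful benchmark for deployed mechanisms. If it cannot, some leakage is caused by online operation itself, and no better design will remove it.

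We answer this question for metric distortion. The worst-case loss is a power of the trace length, and the exponent jumps exactly when the permitted distortion factor reaches an odd integer. The loss is linear in $T$ for factors below 3, of order $\sqrt T$ for factors in $[3,5)$, of order $T^{1/3}$ in $[5,7)$, and so on.

### A. Related work

The offline tradeoff of [1] is a rate-distortion function. The online tradeoff, optimized jointly over all timestamps, is the nonanticipative rate-distortion function of Gorbunov and Pinsker [2]; see also [3]. Erdemir, Dragotti and Gündüz [4] treat optimal online location release by reinforcement learning, and He, Charalambous and Stavrou [5] give a dynamic programming analysis for Markov sources. These works aim to compute the online optimum, rather than to determine its worst-case ratio to the offline one.

The closest comparisons we know are additive and concern real-valued sources. They cover high-resolution coding [6], stationary Gaussian sources [7], and bounded-error quantization, where Cont and Heidari [8] obtain a gap of at most one bit per sample. Such bounds do not control the ratio when the leakage per timestamp is far below one bit, as happens for strongly correlated traces.

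Several of our ideas have precedents.

- Lemma 2 applies the information bottleneck [9] in the convex-envelope form of Witsenhausen and Wyner [10]. The link between this envelope and strong data processing is developed in [11], [12].
- A related alternative, between making efficient progress and finding a dense ball, underlies Indyk's nearest neighbor structure for $\ell_\infty$ [13]. Its log log approximation factor was shown to be necessary for decision trees in [14]. That lower bound does not apply to our mechanisms, which have unlimited private memory.
- The metric of Section VI was suggested by the counterexample to metric entropy duality [15]. As we recall that construction, short paths preserve an entry of a symmetric multilinear form. Overlapping slices of a symmetric array also appear in key predistribution [16].
- Concealing which option will survive is a standard device in online lower bounds [17], and sampling the unpredictable bits of a source goes back to [18].

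We use no theorem from [13]–[18]. The shape of our tradeoff resembles that of distance oracles [19], but our lower bound needs no girth conjecture.

### B. Contributions

- We prove that the price of online release for length $T$ is $\Theta(T^{1/k})$ at every fixed stretch in $[2k-1,2k+1)$. The lower bound applies to all online mechanisms and uses a Markov trace (Theorem 1).
- We prove the corresponding law in the doubling dimension, for arbitrary traces and every fixed stretch in $(2k-1,2k+1)$. It is tight up to a logarithmic factor (Theorem 2).
- We obtain both upper bounds from one mechanism, and both lower bounds from one family of traces.

Section II states the problem and Section III collects the tools. Section IV presents the results. Sections V and VI describe the mechanism and the hard traces, and Section VII concludes. Proofs are in the Appendix.

## II. Problem Statement

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. All random variables take finitely many values.

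### A. Location Trace Model

Locations lie in a finite metric space $(\mathcal M,d)$. The true trace $\boldsymbol L=(L_1,\dots,L_T)$ has a known distribution on $\mathcal M^T$, which is arbitrary unless stated otherwise. We write $L^i=(L_1,\dots,L_i)$.

The space has *doubling dimension at most* $\Delta$ if every ball can be covered by $2^\Delta$ balls of half its radius. A space with $N$ points has doubling dimension at most $\log N$.

### B. Offline and Online Release

An LPPM is a conditional distribution of a released trace $\boldsymbol U\in\mathcal M^T$ given $\boldsymbol L$. It is *online* if, for every $i$, the conditional distribution of $U^i$ given $\boldsymbol L$ depends only on $L^i$. An online LPPM may use private randomness and unlimited memory.

### C. Threat Model and Metrics

As in [1], the service provider knows the trace distribution and the mechanism, and observes $\boldsymbol U$. The leakage is $I(\boldsymbol L;\boldsymbol U)$.

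***Definition 1:* Privacy-Utility Tradeoffs.** *For budgets $\boldsymbol D=(D_1,\dots,D_T)\ge0$, let $\mathcal L_{\rm off}(\boldsymbol D)$ be the minimum of $I(\boldsymbol L;\boldsymbol U)$ over all LPPMs satisfying*
$$\mathbb E\,d(L_i,U_i)\le D_i,\qquad i=1,\dots,T.$$
*Let $\mathcal L_{\rm on}(\boldsymbol D)$ be the same minimum over online LPPMs.*

***Remark 1:*** The online tradeoff in [1, Proposition 2] minimizes one timestamp at a time. It is the leakage of a particular online LPPM, so it is at least $\mathcal L_{\rm on}$. Our lower bounds apply to it and to the Markov release mechanisms of [1]. Our upper bounds concern $\mathcal L_{\rm on}$ only.

Theorem 2 of [1] also states that $\mathcal L_{\rm off}$ is at least $T$ times the smallest single-location leakage. That inequality fails in general: a uniform bit repeated $T$ times has leakage 1 at zero distortion. We do not use it.

### D. Problem

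***Definition 2:* Price of Online Release.** *The price at stretch $\alpha\ge1$ for a class of instances is the least $A$ such that*
$$\mathcal L_{\rm on}(\alpha\boldsymbol D)\le A\,\mathcal L_{\rm off}(\boldsymbol D)$$
*for every space, trace and budget vector in the class. We write $P_{\rm len}(T,\alpha)$ for the class of all instances of length $T$. We write $P_{\rm dim}(\Delta,\alpha)$ for the class of all instances, of any length, on spaces of doubling dimension at most $\Delta$.*

Both prices are nonincreasing in $\alpha$. Both are at least 1 when $\Delta\ge1$, as the repeated bit with $\boldsymbol D=0$ shows.

## III. Preliminaries

***Definition 3:* Contracting Pair.** *A pair $(X,V)$ is $\eta$-contracting if $I(V;Z)\le\eta I(X;Z)$ for every $Z$ such that $V-X-Z$ is a Markov chain.*

Contraction bounds correlation. This fact is known [11], [12], and we include its short proof.

***Lemma 1:*** *If $(X,V)$ is $\eta$-contracting, then for all real functions $f,g$,*
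$$|\mathrm{Cov}(f(X),g(V))|\le\sqrt{\eta\,\mathrm{Var}f(X)\,\mathrm{Var}\,g(V)}.$$

We also use three standard inequalities.

1. *Pinsker's inequality.* The total variation distance between the law of $(X,U)$ and the product of its marginals is at most $\sqrt{I(X;U)}$.
2. *The Donsker–Varadhan inequality.* If $F>0$ and $\mathbb E F(X,u)\le1$ for every fixed $u$, then $I(X;U)\ge\mathbb E\log F(X,U)$.
3. *Maclaurin's inequality* [20]. If $j$ entries are drawn uniformly without replacement from a list of nonnegative numbers with mean $z$, their product has expectation at most $z^j$.

## IV. The Price of Online Release

For an integer $k\ge1$ and a stretch $1\le\alpha<2k+1$, put
$$\theta=1-\frac{\alpha}{2k+1}\in(0,1).$$

### A. Dependence on the Trace Length

***Theorem 1:* Price in Terms of Length.** *For all integers $k,T\ge1$,*
$$P_{\rm len}(T,2k-1)\le2\,T^{1/k}. \tag{1}$$
*For $1\le\alpha<2k+1$,*
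$$P_{\rm len}(T,\alpha)\ge\frac{\theta}{9000}\,T^{1/k}, \tag{2}$$
*and (2) remains true if only time-homogeneous first-order Markov traces are allowed. Hence $P_{\rm len}(T,\alpha)=\Theta(T^{1/k})$ for every fixed $\alpha\in[2k-1,2k+1)$.*

Thus raising the stretch from 1 to 2.99 does not improve the worst-case order at all. Raising it to 3 reduces the order from $T$ to $\sqrt T$.

### B. Dependence on the Geometry

***Theorem 2:* Price in Terms of Dimension.** *Let $k\ge1$ be an integer, $\Delta\ge2$ and $0<\epsilon\le1$. Put $C_\epsilon=4(34/\epsilon)^4\log(34/\epsilon)$. Then*
$$P_{\rm dim}\big(\Delta,(1+\epsilon)(2k-1)\big)\le(C_\epsilon\Delta)^{1/k}. \tag{3}$$
*For $1\le\alpha<2k+1$,*
$$P_{\rm dim}(\Delta,\alpha)\ge\frac{\theta}{9000}\left(\frac{\theta\Delta}{104\log\Delta}\right)^{1/k}, \tag{4}$$
*and (4) remains true if only spaces with at most $2^\Delta$ points are allowed.*

For fixed $\alpha\in(2k-1,2k+1)$, the price on $N$ locations is therefore $(\log N)^{1/k+o(1)}$. The traces used for (4) are long and need not be Markov on those $N$ locations.

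### C. Consequences

***Corollary 1:*** *Fix $A>1$. The stretch needed for price at most $A$ is $\Theta(\log T)$ for traces of length $T$. It is $\Theta(\log\log N)$ for arbitrary traces on spaces with at most $N$ points. The implied constants depend only on $A$.*

Finite subsets of the Euclidean plane have doubling dimension bounded by an absolute constant. Taking $k=1$ in (3) gives the following.

***Corollary 2:*** *There is an absolute constant $C$ such that, for every trace on a finite subset of the Euclidean plane, all budgets, and $0<\epsilon\le1$,*
$$\mathcal L_{\rm on}((1+\epsilon)\boldsymbol D)\le C\epsilon^{-4}\log(2/\epsilon)\,\mathcal L_{\rm off}(\boldsymbol D).$$

Theorem 1 also gives the worst-case value of delaying reports. An LPPM has *lookahead* $\ell$ if the law of $U^i$ given $\boldsymbol L$ depends only on $L^{\min(i+\ell,T)}$.

***Corollary 3:*** *With lookahead $\ell$, bounds (1) and (2) hold with $T$ replaced on their right-hand sides by $\lceil T/(\ell+1)\rceil$.*

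## V. A Mechanism Attaining the Upper Bounds

Let $\boldsymbol V$ be the output of an optimal offline LPPM, and let $R=I(\boldsymbol L;\boldsymbol V)=\mathcal L_{\rm off}(\boldsymbol D)$. Our mechanism uses the joint law of $(\boldsymbol L,\boldsymbol V)$ in its design, but never observes $\boldsymbol V$.

Everything the mechanism discloses can together reveal at most $R$ bits about $\boldsymbol V$. So it can afford any disclosure in which at least a fraction $\eta$ of the information concerns $\boldsymbol V$. At each timestamp it makes such disclosures until none is left.

### A. Exhausting the Efficient Disclosures

***Lemma 2:*** *For every pair $(X,V)$ and $\eta\in(0,1]$, there is a variable $B$ with $V-X-B$ a Markov chain such that:*

1. *$\eta I(X;B)\le I(V;B)$;*
2. *conditioned on any value of $B$ of positive probability, $(X,V)$ is $\eta$-contracting.*

### B. Choosing the Report

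The *$k$-fold walk* of $(X,V)$ is the Markov chain
$$X=X_1\to V_1\to X_2\to V_2\to\cdots\to X_k\to V_k=W,$$
whose steps alternate between $P_{V|X}$ and $P_{X|V}$. It has $2k-1$ steps. Every pair $(X_j,V_j)$ and $(X_{j+1},V_j)$ has the law of $(X,V)$.

***Lemma 3:*** *If $(X,V)$ is an $\eta$-contracting pair of points of $\mathcal M$, then:*

1. *$\mathbb E\,d(X,W)\le(2k-1)\,\mathbb E\,d(X,V)$;*
2. *$I(X;W)\le\eta^{k-1}I(X;V)$;*
3. *$(X,W)$ is $\eta^k$-contracting.*

In low dimension, a strongly contracting pair can be replaced by a single fixed point.

***Lemma 4:*** *Let $\mathcal M$ have doubling dimension at most $\Delta$, where $\Delta\ge1$, and let $0<\epsilon\le1$. If $(X,W)$ is a $(C_\epsilon\Delta)^{-1}$-contracting pair of points of $\mathcal M$, then*
$$\min_{u\in\mathcal M}\mathbb E\,d(X,u)\le(1+\epsilon)\,\mathbb E\,d(X,W).$$

**Algorithm 1: Online release from an offline benchmark**

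*Input:* the law of $(\boldsymbol L,\boldsymbol V)$, a number $\eta\in(0,1]$, an integer $k$, and a mode.

For $i=1,\dots,T$, with stored history $Y^{i-1}$:

1. Apply Lemma 2 to the conditional law of $(L_i,V_i)$ given $Y^{i-1}$. Draw $B_i$ from the resulting channel with input $L_i$.
2. Let $\nu$ be the conditional law of $(L_i,V_i)$ given $(Y^{i-1},B_i)$.
3. In *walk mode*, run the $k$-fold walk of $\nu$ from $L_i$, and let $U_i$ be its endpoint. In *median mode*, let $U_i$ minimize $\mathbb E_\nu\,d(L_i,u)$ over $u\in\mathcal M$.
4. Release $U_i$ and store $Y_i=(B_i,U_i)$.

All draws use fresh randomness, so the mechanism is online.

***Proposition 1:*** *In walk mode, Algorithm 1 meets the budgets $(2k-1)\boldsymbol D$ and leaks at most $(\eta^{-1}+T\eta^{k-1})R$. In median mode it leaks at most $R/\eta$. If $\mathcal M$ has doubling dimension at most $\Delta$, where $\Delta\ge1$, and $\eta^k\le(C_\epsilon\Delta)^{-1}$, then median mode meets the budgets $(1+\epsilon)(2k-1)\boldsymbol D$.*

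## VI. Traces Attaining the Lower Bounds

The trace repeatedly rearranges one large set of secret bits. An offline mechanism discloses a fraction $k/n$ of them and reuses these bits throughout. Which bits can be reused is settled only in the last round. An online mechanism with stretch below $2k+1$ must disclose a fraction of order $1/\binom nk$ afresh in each round.

Fix $k$, $\alpha$ and $\theta$ as in Section IV, and an integer $n\ge2k$. Let $\mathcal K$ be the family of $k$-subsets of $[n]$, and put $m=\binom nk$. Let $c$ be the least even integer with
$$c\ge\max\{10\log m,\ 40/\theta\}. \tag{5}$$
The elements of $\mathcal J=\mathcal K\times[c]$ are called *slots*.

### A. The Space

A *word* is an element $w\in\{0,1\}^{\mathcal J}$. It consists of a $c$-bit block $w_S$ for each $S\in\mathcal K$. For $p\in[n]$, the *star* of $w$ with center $p$ is $(p,(w_S)_{S\ni p})$.

Let $\mathcal M_0$ be the set of all words and stars. Join every word to its $n$ stars, and let $d_0$ be the minimum of the graph distance and $2k+1$. Then
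$$|\mathcal M_0|\le(n+1)2^{cm}\le2^{2cm}. \tag{6}$$

***Lemma 5:*** *Every $u\in\mathcal M_0$ has an associated word $\hat u$ with the following property. If $w$ is a word and $d_0(w,u)<2k+1$, then $w_S=\hat u_S$ for some $S\in\mathcal K$.*

### B. The Rounds

Let $\beta$ be a large integer. Define the sets of *futures*, *tasks* and *addresses* by
$$\mathcal F=[\beta]^m,\qquad\mathcal A=[n]^{\mathcal F},\qquad\Omega=\mathcal A\times\mathcal J.$$
The secret $X=(X_\omega)_{\omega\in\Omega}$ consists of independent uniform bits.

There are $m$ rounds. The randomness $G_s$ of round $s$ consists of:

- an index $g_s\in[\beta]$;
- a permutation $\sigma_s$ of $\mathcal J$;
- a permutation $\pi_{s,S,j,t}$ of $[n]$ for each $(S,j)\in\mathcal J$ and $t\in\mathcal F$.

All these objects are uniform and independent, across rounds as well, and independent of $X$. Write $G=G^m$. A future is *alive* in round $s$ if it begins with $(g_1,\dots,g_s)$.

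For each $S\in\mathcal K$, fix a permutation $\pi_S$ of $[n]$ mapping $S$ onto $[k]$. Define a bijection $\psi_{s,S,j}$ of $\mathcal A$ by
$$\psi_{s,S,j}(a)(t)=\begin{cases}\pi_S(a(t)),&t\text{ alive in round }s,\\ \pi_{s,S,j,t}(a(t)),&\text{otherwise.}\end{cases}$$
Then
$$\omega_s(a,S,j)=\big(\psi_{s,S,j}(a),\ \sigma_s(S,j)\big)$$
is a bijection from $\mathcal A\times\mathcal J$ to $\Omega$. Round $s$ presents one word for each task $a\in\mathcal A$, namely
$$w^{s,a}(S,j)=X_{\omega_s(a,S,j)}.$$

### C. Offline and Online Leakage

***Lemma 6:*** *For all sufficiently large $\beta$, there are stars $V^{s,a}$, determined by $(X,G)$, with $d_0(w^{s,a},V^{s,a})=1$ for all $s,a$ and with joint entropy at most $2k|\Omega|/n$.*

***Lemma 7:*** *Let $\beta\ge2048\,cm^2/\theta$. Let $U_{(s)}=(U^{s,a})_{a\in\mathcal A}$, for $s\in[m]$, be random elements of $\mathcal M_0^{\mathcal A}$. Suppose that for each $s$:*

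1. *the law of $(U_{(1)},\dots,U_{(s)})$ given $(X,G)$ depends only on $(X,G^s)$;*
2. *$|\mathcal A|^{-1}\sum_a\mathbb E\,d_0(w^{s,a},U^{s,a})\le\alpha$.*

*Then $I(X,G;U_{(1)},\dots,U_{(m)})>\theta|\Omega|/800$.*

Lemma 7 lets the mechanism know the entire secret from the start and see each round in full before answering. The only thing hidden from it is the randomness of later rounds.

## VII. Conclusion and Future Work

We have determined the worst-case order of the privacy lost through online release under metric distortion, as a function of the trace length and for every fixed stretch $\alpha\ge1$. For stretches other than odd integers, the same exponents govern the dependence on doubling dimension. The offline optimum is therefore a sound benchmark in the plane, up to a constant leakage factor and a small stretch. On general spaces it can understate the unavoidable leakage by a power of $T$.

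Some questions remain open. The bounds of Theorem 2 differ by a logarithmic factor, and they do not settle the exponent in $\Delta$ at odd integer stretch. We have not determined the dependence on $N$ for traces that are Markov on $N$ locations. Finally, Algorithm 1 needs an offline optimum and a bottleneck optimization at each step, and we do not know whether its guarantees can be achieved in polynomial time.

## Appendix

### A. Proofs of Lemmas 1–3

*1) Lemma 1:* We may assume $\mathbb Ef(X)=0$. For small $\tau>0$, generate $Z\in\{-1,1\}$ from $X$ with $\Pr(Z=z\mid X)=(1+z\tau f(X))/2$. As $\tau\to0$,
$$I(X;Z)=\frac{\tau^2\,\mathrm{Var}f(X)}{2\ln2}+O(\tau^4),\qquad I(V;Z)=\frac{\tau^2\,\mathrm{Var}\,\mathbb E[f(X)\mid V]}{2\ln2}+O(\tau^4).$$
Hence $\mathrm{Var}\,\mathbb E[f(X)\mid V]\le\eta\,\mathrm{Var}f(X)$. The Cauchy–Schwarz inequality completes the proof. ∎

*2) Lemma 2:* Let $\mu$ be the law of $X$ and $K=P_{V|X}$. For distributions $\lambda$ on the support of $\mu$, put $\Phi(\lambda)=H(\lambda K)-\eta H(\lambda)$. Channels from $X$ to $B$ correspond to finite decompositions $\mu=\sum_bp_b\lambda_b$, and
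$$I(V;B)-\eta I(X;B)=\Phi(\mu)-\sum_bp_b\Phi(\lambda_b). \tag{7}$$
The graph of $\Phi$ is a compact subset of a finite-dimensional space, so its convex hull is compact. Thus some finite decomposition maximizes (7). A constant $B$ gives the value zero, which proves part 1.

Suppose that part 2 fails at $B=b$, with a variable $Z$ as witness. Append $Z$ to $B$ when $B=b$. This increases (7) by
$$p_b\,[I(V;Z\mid B=b)-\eta I(X;Z\mid B=b)]>0,$$
contradicting maximality. ∎

*3) Lemma 3:* Part 1 is the triangle inequality along the $2k-1$ steps. Let $Z$ be generated from $X_1$, independently of the rest of the walk given $X_1$. Then $Z-X_j-V_j$ and $Z-V_j-X_{j+1}$ are Markov chains, and $(X_j,V_j)$ has the law of $(X,V)$. Therefore
$$I(Z;V_j)\le\eta I(Z;X_j),\qquad I(Z;X_{j+1})\le I(Z;V_j).$$
Iterating from $I(Z;X_1)$ gives part 3. Taking $Z=X_1$ and iterating from $I(X_1;V_1)$ gives part 2. ∎

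### B. Proof of Lemma 4

Put $\gamma=\epsilon/34$ and
$$\zeta=(C_\epsilon\Delta)^{-1}=\frac{\gamma^4}{4\Delta\log(1/\gamma)}.$$
Let $o$ minimize $\mathbb E\,d(X,u)$. Write $|x|=d(x,o)$ and $r=\mathbb E|X|$. We may assume $\mathbb E\,d(X,W)<r$, since otherwise the claim holds. Then $r>0$ and $\mathbb E|W|\le2r$.

Define
$$\phi(x,w)=|x|+|w|-d(x,w),\qquad\bar\phi=\min\{\phi,\ 2r/\gamma\}.$$
We have $0\le\phi(x,w)\le2\min\{|x|,|w|\}$, and both functions are 2-Lipschitz in $x$.

Let $W'$ have the law of $W$ and be independent of $X$. The choice of $o$ gives $\mathbb E\,d(X,W')\ge r$. Hence
$$\begin{aligned}r-\mathbb E\,d(X,W)&\le\mathbb E\phi(X,W)-\mathbb E\phi(X,W')\\&\le\mathbb E(\phi-\bar\phi)(X,W)+\big[\mathbb E\bar\phi(X,W)-\mathbb E\bar\phi(X,W')\big].\end{aligned} \tag{8}$$

*1) The tail:* Let $p_y=\Pr(|X|>y)$ and $q_y=\Pr(|W|>y)$. For $y\ge r/\gamma$, Markov's inequality gives $p_y\le\gamma$. By Lemma 1 and $\sqrt\zeta\le\gamma$,
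$$\Pr(|X|>y,\ |W|>y)\le p_yq_y+\sqrt{\zeta p_yq_y}\le\gamma q_y+\tfrac\gamma2(p_y+q_y).$$
The first term in the last line of (8) is thus at most
$$2\int_{r/\gamma}^\infty\Pr(|X|>y,\ |W|>y)\,dy\le4\gamma r+3\gamma r=7\gamma r.$$

*2) The bounded part:* Cover the ball of radius $r/\gamma^2$ around $o$ by at most $2^{\Delta\lceil3\log(1/\gamma)\rceil}$ balls of radius $\gamma r$. If $|X|\le r/\gamma^2$, let $\hat X$ be the center of the first covering ball that contains $X$. Otherwise put $\hat X=*$, an event of probability at most $\gamma^2$. Set $\bar\phi(*,w)=0$.

Replacing $X$ by $\hat X$ changes each of the two expectations of $\bar\phi$ in (8) by at most
$$2\gamma r+\gamma^2\cdot2r/\gamma=4\gamma r.$$
Moreover, $H(\hat X)\le\Delta\lceil3\log(1/\gamma)\rceil+1\le4\Delta\log(1/\gamma)$. Contraction then gives
$$I(\hat X;W)\le\zeta H(\hat X)\le\gamma^4.$$
By Pinsker's inequality,
$$\mathbb E\bar\phi(\hat X,W)-\mathbb E\bar\phi(\hat X,W')\le\gamma^2\cdot2r/\gamma=2\gamma r.$$

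The right-hand side of (8) is therefore at most $(7+8+2)\gamma r=\epsilon r/2$. It follows that
$$r\le\frac{\mathbb E\,d(X,W)}{1-\epsilon/2}\le(1+\epsilon)\,\mathbb E\,d(X,W).\qquad∎$$

### C. Proof of Proposition 1

*1) Leakage:* The history $Y^T$ is generated from $\boldsymbol L$ and fresh randomness, so $\boldsymbol V-\boldsymbol L-Y^T$ is a Markov chain. Given the preceding history, both $B_i$ and $U_i$ depend on $(\boldsymbol L,\boldsymbol V)$ only through $L_i$. The chain rule gives
$$I(\boldsymbol L;\boldsymbol U)\le I(\boldsymbol L;Y^T)=\sum_iI(L_i;B_i\mid Y^{i-1})+\sum_iI(L_i;U_i\mid Y^{i-1},B_i). \tag{9}$$

By Lemma 2, the first sum is at most
$$\frac1\eta\sum_iI(V_i;B_i\mid Y^{i-1})\le\frac1\eta\sum_iI(\boldsymbol V;Y_i\mid Y^{i-1})=\frac{I(\boldsymbol V;Y^T)}\eta\le\frac R\eta.$$

In median mode $U_i$ is a function of $(Y^{i-1},B_i)$, so the second sum vanishes. In walk mode, every conditional law $\nu$ is $\eta$-contracting by Lemma 2. Lemma 3 then gives
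$$\begin{aligned}I(L_i;U_i\mid Y^{i-1},B_i)&\le\eta^{k-1}I(L_i;V_i\mid Y^{i-1},B_i)\\&\le\eta^{k-1}I(\boldsymbol L,Y^{i-1},B_i;\boldsymbol V)=\eta^{k-1}R.\end{aligned}$$
Substituting into (9) proves both leakage bounds.

*2) Distortion:* Condition on $(Y^{i-1},B_i)$. In walk mode, Lemma 3 bounds the expected error by $(2k-1)\,\mathbb E_\nu d(L_i,V_i)$. In median mode, apply Lemma 4 to $L_i$ and the endpoint of the $k$-fold walk of $\nu$. This pair is $\eta^k$-contracting, so the expected error is at most $(1+\epsilon)(2k-1)\,\mathbb E_\nu d(L_i,V_i)$.

Finally, the average of $\mathbb E_\nu d(L_i,V_i)$ over $(Y^{i-1},B_i)$ is $\mathbb E\,d(L_i,V_i)\le D_i$. ∎

### D. Proofs of Lemmas 5 and 6

*1) Lemma 5:* If $u$ is a word, let $\hat u=u$. If $u$ is a star, let $\hat u$ be any adjacent word. The graph is bipartite, so the distance from a word to a star is odd. In both cases, $d_0(w,u)<2k+1$ therefore yields a path of length at most $2k$ from $w$ to $\hat u$.

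This path visits at most $k$ stars. Choose $S\in\mathcal K$ containing all their centers. Consecutive words on the path share one of these stars, so they agree in block $S$. ∎

*2) Lemma 6:* The future $t^*=(g_1,\dots,g_m)$ is alive in every round. Let $V^{s,a}$ be the star of $w^{s,a}$ with center $a(t^*)$. If $S\ni a(t^*)$, then
$$\psi_{s,S,j}(a)(t^*)=\pi_S(a(t^*))\in[k].$$
All the stars are thus determined by $G$ and the secret bits at the addresses
$$\{(a',e)\in\Omega:\ a'(t^*)\in[k]\}.$$
There are $k|\Omega|/n$ such addresses. The joint entropy of the stars is at most $H(G)+k|\Omega|/n$.

Fix $n,k,c$ and let $\beta\to\infty$. Then $H(G)=O(|\mathcal F|)$, whereas $|\Omega|=cm\,n^{|\mathcal F|}$. Hence $H(G)\le k|\Omega|/n$ for large $\beta$. ∎

### E. Proof of Lemma 7

Put $Y_s=(G^s,U_{(1)},\dots,U_{(s)})$, with $Y_0$ constant, and let $J=I(X;Y_m)$. Since $X$ and $G$ are independent,
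$$J=I(X;U_{(1)},\dots,U_{(m)}\mid G)\le I(X,G;U_{(1)},\dots,U_{(m)}).$$
By assumption 1, $G_s$ is independent of $(X,Y_{s-1})$. Therefore
$$J=\sum_{s=1}^mI(X;U_{(s)}\mid Y_{s-1},G_s). \tag{10}$$

Suppose, for a contradiction, that $J\le\theta|\Omega|/800$. Fix a round $s$.

*1) Few bits are predictable:* Order $\Omega$ arbitrarily, and define
$$p_\omega=\Pr(X_\omega=1\mid X_{<\omega},Y_{s-1}),\qquad\mathcal Z=\{\omega:\ p_\omega\notin[1/4,3/4]\}.$$
The set $\mathcal Z$ is a function of $(X,Y_{s-1})$. Whether $\omega\in\mathcal Z$ is determined by $(X_{<\omega},Y_{s-1})$.

Let $h$ be the binary entropy function. Since $1-h(1/4)>1/6$,
$$J\ge I(X;Y_{s-1})=\sum_\omega\mathbb E[1-h(p_\omega)]\ge\mathbb E|\mathcal Z|/6.$$
Markov's inequality gives
$$\Pr(|\mathcal Z|>|\Omega|/32)\le192J/|\Omega|<\theta/4. \tag{11}$$

*2) The new round scatters the predictable bits:* Call a task $a$ *exposed* if, for some $S\in\mathcal K$, more than $c/2$ of the addresses $\omega_s(a,S,j)$, $j\in[c]$, lie in $\mathcal Z$. Let $a$ now be a uniform task, independent of everything else. We claim that
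$$\Pr(a\text{ is exposed})\le\theta/2. \tag{12}$$

Condition on a value of $(X,Y_{s-1})$ for which $|\mathcal Z|\le|\Omega|/32$. This fixes $\mathcal Z$ and $g_1,\dots,g_{s-1}$, while $G_s$ and $a$ remain uniform and independent.

For each slot $e$, define $f_e(a')=\mathbf 1\{(a',e)\in\mathcal Z\}$ on $\mathcal A$, and let $z_e$ be its mean. The average of $z_e$ over the slots is at most $1/32$.

For $g\in[\beta]$, let $\mathcal F_g$ be the set of futures beginning with $(g_1,\dots,g_{s-1},g)$. Let $f_{e,g}$ be the conditional expectation of $f_e$ given the coordinates in $\mathcal F_g$, under the uniform measure on $\mathcal A$.

The sets $\mathcal F_g$ are disjoint. The functions $f_{e,g}-z_e$ are therefore the projections of $f_e-z_e$ onto mutually orthogonal subspaces. By Bessel's inequality,
$$\sum_{g=1}^\beta\|f_{e,g}-z_e\|_2^2\le\|f_e-z_e\|_2^2\le1/4.$$

For each $S$, the task $\pi_S\circ a$ is uniform and independent of $g_s$. Chebyshev's inequality gives
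$$\Pr\big(f_{e,g_s}(\pi_S\circ a)>z_e+1/32\big)\le256/\beta.$$
There are $cm^2$ pairs $(S,e)$. So, except with probability $256cm^2/\beta\le\theta/8$,
$$f_{e,g_s}(\pi_S\circ a)\le z_e+1/32\quad\text{for all }S,e. \tag{13}$$

Fix $(g_s,a)$ satisfying (13), and fix $S$. The tasks $\psi_{s,S,j}(a)$, $j\in[c]$, agree with $\pi_S\circ a$ on $\mathcal F_{g_s}$. Their other coordinates are independent and uniform. Given also $\sigma_s$, the events $\{\omega_s(a,S,j)\in\mathcal Z\}$ are thus independent over $j$. By (13), their probabilities are at most $z_{\sigma_s(S,j)}+1/32$.

The slots $\sigma_s(S,j)$ are sampled uniformly without replacement, and the numbers $z_e+1/32$ have mean at most $1/16$. By Maclaurin's inequality, any specified $c/2$ of these events all occur with probability at most $16^{-c/2}=4^{-c}$.

A union bound over $S$ and over the at most $2^c$ sets of indices bounds the conditional probability of exposure by
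$$m2^{-c}\le2^{-0.9c}\le1/c\le\theta/8,$$
where we used (5). Adding the two terms $\theta/8$ to (11) proves (12).

*3) Many tasks are answered without being exposed:* By assumption 2 and Markov's inequality,
$$\Pr\big(d_0(w^{s,a},U^{s,a})<2k+1\big)\ge1-\frac\alpha{2k+1}=\theta.$$
Call a task *good* if this event occurs and the task is not exposed. By (12), the number $Q$ of good tasks satisfies
$$\mathbb EQ\ge\theta|\mathcal A|/2. \tag{14}$$

*4) Good tasks cost information:* Condition on $(Y_{s-1},G_s)$. The conditional law of $X$ is then its law given $Y_{s-1}$ alone.

For a fixed $u=(u^a)_a\in\mathcal M_0^{\mathcal A}$, use the words of Lemma 5 to define $y\in\{0,1\}^\Omega$ by $y_{\omega_s(a,S,j)}=\widehat{u^a}(S,j)$. This is well defined because $\omega_s$ is a bijection. Put
$$\xi_\omega=\begin{cases}1,&\omega\in\mathcal Z,\\ \frac43\,\mathbf 1\{X_\omega=y_\omega\},&\omega\notin\mathcal Z.\end{cases}$$
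The variable $\xi_\omega$ is a function of $X_{\le\omega}$, and $\mathbb E[\xi_\omega\mid X_{<\omega}]\le1$ by the definition of $\mathcal Z$. Successive conditioning gives
$$\mathbb E\prod_{\omega\in\Omega'}\xi_\omega\le1\quad\text{for every fixed }\Omega'\subseteq\Omega. \tag{15}$$

Now define
$$F(X,u)=\prod_{a\in\mathcal A}\left(\frac12+\frac1{2m}\sum_{S\in\mathcal K}\ \prod_{j=1}^c\xi_{\omega_s(a,S,j)}\right).$$
The addresses $\omega_s(a,S,j)$ are distinct. Expanding $F$ therefore gives a convex combination of products of the form (15). Thus $\mathbb EF(X,u)\le1$ for every $u$. Applying the Donsker–Varadhan inequality and averaging over the conditioning, we obtain
$$I(X;U_{(s)}\mid Y_{s-1},G_s)\ge\mathbb E\log F(X,U_{(s)}).$$

Every factor of $F$ is at least $1/2$. For a good task, Lemma 5 supplies a block $S$ in which all $c$ bits match $y$. At least $c/2$ of their addresses lie outside $\mathcal Z$. The factor of that task is therefore at least
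$$\frac1{2m}\left(\frac43\right)^{c/2}\ge\frac12\,2^{c/5-c/10}=\frac12\,2^{c/10}.$$
Hence $\log F(X,U_{(s)})\ge cQ/10-|\mathcal A|$. By (14) and (5),
$$I(X;U_{(s)}\mid Y_{s-1},G_s)\ge|\mathcal A|\left(\frac{\theta c}{20}-1\right)\ge\frac{\theta c|\mathcal A|}{40}.$$

This holds in each of the $m$ rounds. By (10),
$$J\ge\frac{\theta cm|\mathcal A|}{40}=\frac{\theta|\Omega|}{40},$$
contradicting $J\le\theta|\Omega|/800$. ∎

### F. Proofs of Theorems 1 and 2

*1) Upper bounds:* Apply Proposition 1 in walk mode with $\eta=T^{-1/k}$ to obtain (1). Apply it in median mode with $\eta=(C_\epsilon\Delta)^{-1/k}$ to obtain (3).

*2) Parameters for the lower bounds:* Let $\tau=T$ for (2), and let $\tau=\theta\Delta/(104\log\Delta)$ for (4). In both cases we must show that the price is at least $\theta\tau^{1/k}/9000$.

If $\tau^{1/k}<2e$, this quantity is below 1, and the repeated bit suffices. Otherwise take $n=\lfloor k\tau^{1/k}/e\rfloor\ge2k$. Then
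$$m\le(en/k)^k\le\tau,\qquad n/k\ge\tau^{1/k}/(2e).$$
Choose $\beta$ large enough for Lemmas 6 and 7. We construct traces with all $D_i=1$ for which
$$\mathcal L_{\rm off}(\boldsymbol D)\le\frac{2k|\Omega|}n,\qquad\mathcal L_{\rm on}(\alpha\boldsymbol D)>\frac{\theta|\Omega|}{800}. \tag{16}$$
The price is then at least
$$\frac{\theta n}{1600k}\ge\frac{\theta\tau^{1/k}}{3200e}\ge\frac{\theta\tau^{1/k}}{9000}.$$

*3) The trace for (4):* List the words $w^{s,a}$ round by round, with the tasks in a fixed order. This is a trace on $\mathcal M_0$.

The conditional law of the stars of Lemma 6 given this trace is an offline LPPM. It has distortion 1, and its leakage is at most the entropy of the stars. This proves the first inequality in (16).

The trace is a function of $(X,G)$, and an LPPM sees $(X,G)$ only through the trace. Hence $I(\boldsymbol L;\boldsymbol U)=I(X,G;\boldsymbol U)$. An online LPPM meeting the budgets $\alpha\boldsymbol D$ satisfies both assumptions of Lemma 7, which proves the second inequality.

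It remains to count points. Since $m\le\tau\le\Delta$,
$$c\le10\log\Delta+40/\theta+2\le52\log\Delta/\theta.$$
By (6), $\log|\mathcal M_0|\le2cm\le\Delta$. In particular, the doubling dimension is at most $\Delta$.

*4) The Markov trace for (2):* We present a whole round at one timestamp. Let $\mathcal H$ be the finite set of possible labels $(s,X,G^s)$. On $\mathcal M=\mathcal M_0^{\mathcal A}\times\mathcal H$, use the metric
$$d\big((u,\lambda),(u',\lambda')\big)=\max\left\{\frac1{|\mathcal A|}\sum_ad_0(u^a,u'^a),\ \mathbf 1\{\lambda\ne\lambda'\}\right\}.$$
For $s\le m$, set
$$L_s=\big((w^{s,a})_{a\in\mathcal A},\ (s,X,G^s)\big).$$
For $m<s\le T$, set $L_s=L_m$. The current label determines the law of the next location, so this is a time-homogeneous Markov chain.

Offline, release $(V^{s,a})_a$ together with one fixed label, and repeat the last release after time $m$. The distortion is exactly 1, and Lemma 6 bounds the leakage.

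Given an online LPPM meeting $\alpha\boldsymbol D$, discard the labels of its first $m$ releases. What remains satisfies both assumptions of Lemma 7. The trace determines $(X,G)$, so data processing gives $I(\boldsymbol L;\boldsymbol U)>\theta|\Omega|/800$. This proves (16) and completes both theorems. ∎

### G. Proofs of Corollaries 1 and 3

*1) Corollary 1:* For length $T$, use walk mode with $\eta=2/(1+A)$. Some $k=O(\log T)$ satisfies $T\eta^{k-1}\le(A-1)/2$, and Proposition 1 then gives price at most $A$. For $N$ locations, use (3) with $\epsilon=1$, $\Delta=\log N$ and $k=\lceil\log(C_1\Delta)/\log A\rceil$.

Conversely, suppose that stretch $\alpha\ge1$ gives price at most $A$. Take $k=\lceil\alpha\rceil\le2\alpha$, so that $\theta\ge1/2$. Bound (2), and bound (4) with $\Delta=\log N$, give respectively
$$k\ge\frac{\log T}{\log(18000A)},\qquad k\ge\frac{\log\big(\Delta/(208\log\Delta)\big)}{\log(18000A)}.\qquad∎$$

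*2) Corollary 3:* Put $T'=\lceil T/(\ell+1)\rceil$. For the upper bound, divide the trace into $T'$ blocks of length at most $\ell+1$, and run walk mode with each block as one symbol. This needs lookahead at most $\ell$. The leakage calculation is unchanged with $T'$ in place of $T$, and the triangle inequality applies separately to each timestamp in a block.

For the lower bound, repeat each location of a hard trace of length $T'$, and its budget, $\ell+1$ times. Truncate the result to length $T$. The offline leakage is unchanged. For any LPPM with lookahead $\ell$, the releases at the first copy of each location form an online LPPM for the original trace. ∎
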